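# A short validity proof for the nonstationary multivariate Matérn model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kleiber and Nychka that their nonstationary multivariate Matérn model is a covariance function. The hypotheses are unchanged: local anisotropy matrices and smoothnesses are combined by arithmetic averaging, and the variables are coupled by a constant correlation matrix. The dimension and the number of variables are arbitrary, and the parameter functions need no regularity. Inserting Euler's gamma integral into the ordinary Matérn spectral density makes the covariance factor at once. No Gaussian convolution or Gaussian Fourier transform is computed, and no auxiliary model has to be proved valid.

*AMS subject classifications:* 62M30, 62M40

*Keywords:* Cross-covariance; Gamma integral; Matérn; Multivariate; Nonstationary; Spectral density

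## 1. Introduction

Environmental datasets often record several variables whose spatial dependence changes from one region to another. A second order model for a process $\mathbf Z(\mathbf x)=(Z_1(\mathbf x),\dots,Z_p(\mathbf x))'$, $\mathbf x\in\mathbb R^d$, consists of functions $C_{ij}(\mathbf x,\mathbf y)$ that are to serve as $\operatorname{Cov}(Z_i(\mathbf x),Z_j(\mathbf y))$. The model is valid, or is a multivariate covariance function, if $C_{ij}(\mathbf x,\mathbf y)=C_{ji}(\mathbf y,\mathbf x)$ and

$$
\sum_{i,j=1}^p\sum_{k,\ell=1}^n a_{ik}a_{j\ell}\,C_{ij}(\mathbf x_k,\mathbf x_\ell)\ge 0 \tag{1}
$$

for all $n$, all locations $\mathbf x_1,\dots,\mathbf x_n$ and all real numbers $a_{ik}$.

For a single variable, Paciorek and Schervish [12] obtained a Matérn model with locally varying anisotropy, and Stein [17] let the smoothness vary as well. Kleiber and Nychka [9, Theorem 1] treated any number of variables. These proofs have two stages. A nonstationary Gaussian covariance is shown to be valid at every scale by convolving normal densities, and the Matérn model is then recovered by mixing over the scale. Dörr and Schlather [5] build further models on the same argument.

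The convolution can be replaced by the Fourier transform of an anisotropic Gaussian. Schlather [15, Remark 10] observed this for univariate models with a fixed mixing measure. Menegatto and Oliveira [10] used the Gaussian Fourier integral for matrix valued kernels, including Matérn kernels of variable smoothness. See also the spectral simulation methods of Emery and Arroyo [6] and Allard et al. [1]. This route is the simplest earlier one known to us, and the closest to ours. It still begins with the Gaussian model and then mixes.

For stationary isotropic multivariate models, it is customary to work with the Matérn spectral density itself, as in Gneiting et al. [8], Apanasovich et al. [2] and Emery et al. [7]. Pintore and Holmes [13] and Porcu et al. [14] formed nonstationary covariances by combining local spectral densities. The obstacle to a direct spectral proof of the theorem in [9] is that, when anisotropies differ, the Matérn spectral density at averaged parameters does not in general split into one factor for each location.

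Our proof rests on the observation that this density is nevertheless an inner product of one factor for each location, by the definition of the gamma function. The Gaussian stage can therefore be omitted. The use of gamma integrals to exhibit Gram matrices is classical; see Bhatia [4] for matrices of Cauchy type.

Section 2 states the theorem and the identity behind it, and Section 3 compares the argument with earlier ones. The proofs are in the Appendix.

## 2. Nonstationary multivariate Matérn

Fix $d,p\ge1$. For $i=1,\dots,p$ and $\mathbf x\in\mathbb R^d$, let $\sigma_i(\mathbf x)$ and $\nu_i(\mathbf x)$ be positive numbers, and let $\Sigma_i(\mathbf x)$ be a real symmetric positive definite $d\times d$ matrix. Their dependence on $\mathbf x$ is arbitrary. Put

$$
\Sigma_{ij}(\mathbf x,\mathbf y)=\frac{\Sigma_i(\mathbf x)+\Sigma_j(\mathbf y)}2,\qquad
\nu_{ij}(\mathbf x,\mathbf y)=\frac{\nu_i(\mathbf x)+\nu_j(\mathbf y)}2,
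$$

and $Q_{ij}(\mathbf x,\mathbf y)=(\mathbf x-\mathbf y)'\Sigma_{ij}(\mathbf x,\mathbf y)^{-1}(\mathbf x-\mathbf y)$. Write $M_\nu(r)=r^\nu K_\nu(r)$, with $K_\nu$ the modified Bessel function of the second kind. At the origin $M_\nu$ takes its limiting value $2^{\nu-1}\Gamma(\nu)$.

**Theorem 1** (Kleiber and Nychka [9]). *For every real symmetric nonnegative definite matrix $(\beta_{ij})_{i,j=1}^p$ with unit diagonal, the functions*

$$
C_{ij}(\mathbf x,\mathbf y)=\beta_{ij}\,\frac{\sigma_i(\mathbf x)\sigma_j(\mathbf y)}{|\Sigma_{ij}(\mathbf x,\mathbf y)|^{1/2}}\,
M_{\nu_{ij}(\mathbf x,\mathbf y)}\big(Q_{ij}(\mathbf x,\mathbf y)^{1/2}\big),\qquad i,j=1,\dots,p, \tag{2}
$$

*form a multivariate covariance function on $\mathbb R^d$.*

### 2.1. Integral representation

The only fact about $K_\nu$ that we use is the spectral formula for the univariate, stationary, isotropic Matérn covariance; see [16] or [7, Eqs. (1)–(3)]. With $\iota=\sqrt{-1}$, it reads

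$$
M_\nu(\|\mathbf h\|)=\frac{2^{\nu-1}}{\pi^{d/2}}\int_{\mathbb R^d}
\frac{\Gamma(\nu+d/2)}{(1+\|\mathbf v\|^2)^{\nu+d/2}}\,e^{\iota\mathbf v'\mathbf h}\,d\mathbf v,
\qquad \nu>0,\ \mathbf h\in\mathbb R^d. \tag{3}
$$

This formula is often taken as the definition of the Matérn class. For completeness, the Appendix reduces it to a tabulated one-dimensional integral. We combine it with Euler's integral,

$$
\frac{\Gamma(s)}{\lambda^s}=\int_0^\infty t^{s-1}e^{-\lambda t}\,dt,\qquad s,\lambda>0. \tag{4}
$$

Let $\mu$ be the positive measure on $(0,\infty)\times\mathbb R^d$ given by

$$
d\mu(t,\mathbf u)=\tfrac12(2\pi)^{-d/2}\,t^{d/2-1}e^{-t/2}\,dt\,d\mathbf u .
$$

The first step of the proof shows that, for $\nu>0$, symmetric positive definite $\Sigma$ and $\mathbf h\in\mathbb R^d$,

$$
\frac{M_\nu\big((\mathbf h'\Sigma^{-1}\mathbf h)^{1/2}\big)}{|\Sigma|^{1/2}}
=\int t^{\nu}\exp\Big(-\frac t2\,\mathbf u'\Sigma\mathbf u+\iota\,\mathbf u'\mathbf h\Big)\,d\mu(t,\mathbf u). \tag{5}
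$$

This identity explains the form of (2). The measure $\mu$ does not depend on $(\nu,\Sigma,\mathbf h)$, and the integrand is the exponential of a linear function of $(\nu,\Sigma,\mathbf h)$. The integrand therefore factors when $\nu$ and $\Sigma$ are averages and $\mathbf h$ is a difference. The determinant is just a Jacobian. In the language of Berg et al. [3], (5) is a mixture of semigroup characters, although none of that theory is needed.

## 3. Discussion

Any proof of Theorem 1 must start from some description of $K_\nu$, so it is natural to compare what each proof needs beyond that.

| Proof | Formula for $K_\nu$ | Further input | Model validated first |
|---|---|---|---|
| Convolution [9,12,17] | Normal scale mixture | Convolution of two anisotropic normal densities | Nonstationary Gaussian |
| Gaussian Fourier transform [10,15] | Normal scale mixture | Fourier transform of an anisotropic normal density | Nonstationary Gaussian |
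| This article | Spectral density (3) | Definition (4) of $\Gamma$ | None |

Location, anisotropy and smoothness are handled here by a single factorization. The matrix $(\beta_{ij})$ enters only through the definition of nonnegative definiteness. We do not invoke the theorems of Bochner, Cramér or Schoenberg, or the Schur product theorem.

The saving is largest relative to the convolution proof. Relative to the Fourier proof it consists in removing one stage, and the two arguments are closely related. Integrating (5) over $\mathbf u$ first returns the normal scale mixture, so (5) can also be assembled from the formulas in [10,15]. We claim no priority for the identity as a formula. The simplification is that it can be read off from the Matérn spectral density, and that the full theorem then follows with no intermediate result.

## Appendix

**Proof of Theorem 1.** We first verify (5). Apply (3) at the point $\Sigma^{-1/2}\mathbf h$ and substitute $\mathbf v=\Sigma^{1/2}\mathbf u$, which has Jacobian $|\Sigma|^{1/2}$. This gives

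$$
\frac{M_\nu\big((\mathbf h'\Sigma^{-1}\mathbf h)^{1/2}\big)}{|\Sigma|^{1/2}}
=\frac1{2(2\pi)^{d/2}}\int_{\mathbb R^d}
\frac{\Gamma(\nu+d/2)}{\{(1+\mathbf u'\Sigma\mathbf u)/2\}^{\nu+d/2}}\,e^{\iota\mathbf u'\mathbf h}\,d\mathbf u .
$$

Replacing the fraction under the integral by (4) yields (5). The integral in (5) converges absolutely, because the modulus of its integrand is the integrand for $\mathbf h=\mathbf 0$, whose integral is $M_\nu(0)/|\Sigma|^{1/2}<\infty$.

Now set

$$
f_{i,\mathbf x}(t,\mathbf u)=\sigma_i(\mathbf x)\,t^{\nu_i(\mathbf x)/2}
\exp\Big(-\frac t4\,\mathbf u'\Sigma_i(\mathbf x)\mathbf u+\iota\,\mathbf u'\mathbf x\Big).
$$

By (5) with $\nu=\nu_{ij}(\mathbf x,\mathbf y)$, $\Sigma=\Sigma_{ij}(\mathbf x,\mathbf y)$ and $\mathbf h=\mathbf x-\mathbf y$,

$$
C_{ij}(\mathbf x,\mathbf y)=\beta_{ij}\int f_{i,\mathbf x}\,\overline{f_{j,\mathbf y}}\;d\mu .
$$

Hence, with $z_i=\sum_{k=1}^n a_{ik}f_{i,\mathbf x_k}$, the left side of (1) equals

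$$
\int\sum_{i,j=1}^p\beta_{ij}\,z_i\overline{z_j}\;d\mu .
$$

The integrand is nonnegative because $(\beta_{ij})$ is real, symmetric and nonnegative definite. This proves (1), and $C_{ij}(\mathbf x,\mathbf y)=C_{ji}(\mathbf y,\mathbf x)$ is clear from (2). $\square$

**Derivation of the standard formula (3).** For $d=1$, (3) is Basset's integral [11, Eq. 10.32.11],

$$
r^\nu K_\nu(r)=\frac{2^{\nu}\,\Gamma(\nu+1/2)}{\sqrt\pi}\int_0^\infty\frac{\cos(rv)}{(1+v^2)^{\nu+1/2}}\,dv,\qquad \nu,r>0,
$$

which extends to $r=0$ by dominated convergence. For $d>1$, the integral in (3) converges absolutely since $\nu>0$. Rotate coordinates so that $\mathbf h=(r,0,\dots,0)'$, and write $\mathbf v=(v_1,\mathbf w')'$ and $\lambda=1+v_1^2$. By (4) and Tonelli's theorem,

$$
\int_{\mathbb R^{d-1}}\frac{\Gamma(\nu+d/2)\,d\mathbf w}{(\lambda+\|\mathbf w\|^2)^{\nu+d/2}}
=\int_0^\infty t^{\nu+d/2-1}e^{-\lambda t}\Big(\frac\pi t\Big)^{(d-1)/2}dt
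=\pi^{(d-1)/2}\,\frac{\Gamma(\nu+1/2)}{\lambda^{\nu+1/2}} .
$$

Integrating out $\mathbf w$ thus reduces (3) to the case $d=1$. $\square$

## References

[1] D. Allard, L. Benoit, S. Obakrim, Modeling and simulating spatio-temporal, multivariate and nonstationary Gaussian random fields: a Gaussian mixtures perspective, preprint, 2025, hal-05034982.

[2] T.V. Apanasovich, M.G. Genton, Y. Sun, A valid Matérn class of cross-covariance functions for multivariate random fields with any number of components, *Journal of the American Statistical Association* 107 (2012) 180–193.

[3] C. Berg, J.P.R. Christensen, P. Ressel, *Harmonic Analysis on Semigroups*, Springer, New York, 1984.

[4] R. Bhatia, Infinitely divisible matrices, *American Mathematical Monthly* 113 (2006) 221–235.

[5] C. Dörr, M. Schlather, Covariance models for multivariate random fields resulting from pseudo cross-variograms, 2022, arXiv:2207.02839.

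[6] X. Emery, D. Arroyo, On a continuous spectral algorithm for simulating non-stationary Gaussian random fields, *Stochastic Environmental Research and Risk Assessment* 32 (2018) 905–919.

[7] X. Emery, E. Porcu, P. White, Flexible validity conditions for the multivariate Matérn covariance in any spatial dimension and for any number of components, 2021, arXiv:2101.04235.

[8] T. Gneiting, W. Kleiber, M. Schlather, Matérn cross-covariance functions for multivariate random fields, *Journal of the American Statistical Association* 105 (2010) 1167–1177.

[9] W. Kleiber, D. Nychka, Nonstationary modeling for multivariate spatial processes, *Journal of Multivariate Analysis* 112 (2012) 76–91.

[10] V.A. Menegatto, C.P. Oliveira, Matrix valued positive definite kernels related to the generalized Aitken's integral for Gaussians, 2021, arXiv:2106.14064.

[11] F.W.J. Olver, D.W. Lozier, R.F. Boisvert, C.W. Clark (Eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

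[12] C.J. Paciorek, M.J. Schervish, Spatial modelling using a new class of nonstationary covariance functions, *Environmetrics* 17 (2006) 483–506.

[13] A. Pintore, C. Holmes, Spatially adaptive non-stationary covariance functions via spatially adaptive spectra, Technical Report, University of Oxford, 2004.

[14] E. Porcu, P. Gregori, J. Mateu, Archimedean spectral densities for nonstationary space-time geostatistics, *Statistica Sinica* 19 (2009) 273–286.

[15] M. Schlather, Some covariance models based on normal scale mixtures, *Bernoulli* 16 (2010) 780–797.

[16] M.L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York, 1999.

[17] M.L. Stein, Nonstationary spatial covariance functions, CISES Technical Report 21, University of Chicago, 2005.
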